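\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\At}{\tilde{\mathsf{A}}}
\newcommand{\Pm}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\mathrm{ex}}

\title{A Short Proof of the Equilibrium Theorem\\ for Linear Stochastic Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic inverse problem asks for the law of a random parameter, given the law of the data it produces. Li, Wang and Yang proposed to solve it by a Wasserstein gradient flow. Their main theorem describes the equilibrium when the forward map is linear and under-determined: one marginal is the data, and the other is inherited from the initial guess. We prove this theorem in two short paragraphs, with no lemmas. A characteristic function is conserved by the flow, and a density ratio has zero gradient at equilibrium. The second observation also gives their over-determined theorem for the Kullback--Leibler divergence. Their theorem for the Wasserstein discrepancy follows from ordinary least squares applied to each pair in an optimal coupling, and it holds for all data with finite second moment.
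\end{abstract}

\section{Introduction}
This paper concerns the equilibria of the gradient flow that Li, Wang and Yang~\cite{LWY} introduced to recover the distribution of a random parameter. The guiding question is:

\begin{center}
\emph{Can these equilibria be identified as directly as those of gradient descent for a linear system?}
\end{center}

In the deterministic setting, one is given a full-rank matrix $\A\in\R^{n\times m}$ and data $y^*$, and solves $\A u=y^*$ by running
\begin{equation}\label{eq:GD}
\frac{\rd u}{\rd t}=-\A^\top\xi\,,\qquad \xi=\A u-y^*\,.
\end{equation}
In the stochastic setting, the unknown is a probability measure $\rho_u$ on $\R^m$. Its push-forward $\rho_y=\A_\sharp\rho_u$ is compared with a data distribution $\rho_y^*$ through a discrepancy $D$. The Wasserstein gradient flow of $E(\rho_u)=D(\rho_y,\rho_y^*)$ is
\begin{equation}\label{eq:GF}
\partial_t\rho_u=\nabla_u\cdot\big(\rho_u\,\A^\top\xi(\A u)\big)\,,\qquad \xi=\nabla_y\frac{\delta D}{\delta\rho_y}\,.
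\end{equation}
As in~\cite{LWY}, the default choice of $D$ is the Kullback--Leibler (KL) divergence.

The result that~\cite{LWY} calls its main theorem is Theorem~4.2 there. It says that for $n\le m$ the equilibrium reproduces $\rho_y^*$ and keeps the initial marginal along $\ker\A$. Theorems~4.6 and~4.7 there treat $n>m$. Our contributions are as follows.
\begin{itemize}
\item[1.] We prove the main theorem directly from the equation (Theorem~\ref{thm:under}). The proof needs no reference solution, no signed measures and no density for $\rho_u$.
\item[2.] We obtain the over-determined KL theorem from the same argument (Theorem~\ref{thm:over}).
\item[3.] We prove the $W_2$ theorem without transport maps or $c$-transforms, and we remove its assumptions on the density and the support of the data (Theorem~\ref{thm:W2}).
\end{itemize}

Section~\ref{sec:compare} relates these arguments to earlier ones, and Section~\ref{sec:GF} fixes the meaning of~\eqref{eq:GF}. The proofs are in Section~\ref{sec:theory}. The examples in Section~\ref{sec:examples} show that the main theorem fails without the conventions that we make explicit, and Section~\ref{sec:conclude} concludes.

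\section{Comparisons with Earlier Work}\label{sec:compare}
We describe the original proofs first, and then the other work on which this paper draws.

\subsection{The Original Proofs}
The proof of~\cite[Thm.~4.2]{LWY} has three stages. One lemma places the trajectory in a family $\rho_u^0+h$ of signed perturbations of the initial guess. A second lemma places the equilibria in a family $\rho_u^*+g$ of signed perturbations of a reference solution. The two families are then intersected, and the marginals are extracted by a change of variables in the density.

We keep the two algebraic facts behind that proof: the velocity is orthogonal to $\ker\A$, and $\A^\top$ is injective. Each of them gives one marginal on its own, so the two families, their intersection and the change of variables can all be dropped. We also complete one step. In~\cite{LWY}, the proportionality $\rho_y\propto\rho_y^*$ is inferred from a logarithmic gradient that is known to vanish only on the support of $\rho_y$. Differentiating the ratio instead of its logarithm gives an equation on the whole support of the data, and no discussion of the support of $\rho_y$ is needed.

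The proof of~\cite[Thm.~4.7]{LWY} uses the existence of an optimal map, an analysis of the minimizer in a $c$-transform, and the identification of that minimizer with the map. We use an optimal coupling and differentiate once.

\subsection{Later Work on Stochastic Inverse Problems}
Li, Oprea, Wang and Yang~\cite{LOWY1} give conditions for exponential convergence of the flow. In the over-determined case they identify the equilibrium as a conditional distribution for $f$-divergences and as a marginal for $W_2$. Minimizers for nonlinear forward maps are described in~\cite{LWY2,LOWY2}. The lower bound by couplings used in those two papers is the closest precedent for our identity~\eqref{eq:pyth}. For under-determined problems, \cite{LOWY2} and Basu and Kim~\cite{BK} select a solution by a variational principle rather than by the flow.

\subsection{Fisher Divergence and Optimal Transport}
The tools we use are standard. It is known in score matching that the logarithmic gradient determines a density on a connected domain~\cite{Hyv,Zhang}, and that it does not see the weights of separated components~\cite{Wenliang,Zhang}. The first example in Section~\ref{sec:examples} comes from that literature. Identity~\eqref{eq:residual} is the usual first-order condition for a Kantorovich potential~\cite[Sec.~1.3]{San}, taken along a subspace.

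\section{Gradient Flow Formulation}\label{sec:GF}
The computations in~\cite{LWY} are formal, so we state what their terms mean here.

\subsection{Solutions and Equilibria}
Solutions are understood in the usual weak sense. They are curves of probability measures $\rho_u^t$ such that $\int_0^t\!\int|\A^\top\xi_s(\A u)|\,\rd\rho_u^s\,\rd s<\infty$ and
\begin{equation}\label{eq:weak}
\int\varphi\,\rd\rho_u^t-\int\varphi\,\rd\rho_u^0=-\int_0^t\!\!\int\big(\A\nabla\varphi(u)\big)\cdot\xi_s(\A u)\,\rd\rho_u^s(u)\,\rd s
\end{equation}
for all $t\geq0$ and all bounded $C^1$ functions $\varphi$ with bounded gradient. Compactly supported $\varphi$ give the same notion: multiply by a cutoff $\chi(u/R)$ and use dominated convergence as $R\to\infty$.

Following~\cite[Eq.~(3.3)]{LWY}, an \emph{equilibrium} is a probability measure $\rho_u^\infty$ whose velocity is defined and vanishes:
\begin{equation}\label{eq:equil}
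\A^\top\xi=0\qquad\rho_y^\infty\text{-a.e.}\,,\qquad\text{where }\rho_y^\infty=\A_\sharp\rho_u^\infty\,.
\end{equation}
It is \emph{reached from} $\rho_u^0$ if $\rho_u^{t_j}\to\rho_u^\infty$ weakly for some sequence $t_j\to\infty$.

\begin{remark}
One may instead call any time-independent solution an equilibrium. If $\Phi=\frac{\delta D}{\delta\rho_y}\circ\A$ is $C^1$, take $\varphi=\chi(u/R)\arctan\Phi$ in~\eqref{eq:weak} and let $R\to\infty$. This gives $\int|\nabla\Phi|^2/(1+\Phi^2)\,\rd\rho_u=0$, which is~\eqref{eq:equil}. In the nonsmooth theory of~\cite[Secs.~8.4 and~11.1]{AGS}, the velocity lies by definition in the $L^2(\rho_u)$-closure of the gradients of test functions. Stationarity makes it orthogonal to that closure, so~\eqref{eq:equil} holds again.
\end{remark}

\subsection{The KL Divergence}\label{sec:KL}
Here $\rho_y^*$ has a density that is positive on a connected open set $\Omega\subset\R^n$ and zero elsewhere; the basic case is $\Omega=\R^n$. Write $\rho_y=r\rho_y^*$. Then $D=\int r\log r\,\rd\rho_y^*$ and $\xi=\nabla\log r$. The last formula means that $r\in W^{1,1}_{\mathrm{loc}}(\Omega)$ and
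\begin{equation}\label{eq:ratio}
\nabla r=r\,\xi\qquad\text{a.e.\ in }\Omega\,,
\end{equation}
as in~\cite[Sec.~10.4]{AGS}. If $r$ is $C^1$, then~\eqref{eq:ratio} is the chain rule where $r>0$. It is automatic where $r=0$, because such points are minima of $r$.

\section{Equilibria for Linear Push-Forward Operators}\label{sec:theory}
In each scenario we recall the deterministic argument and then carry it over to measures.

\subsection{Under-Determined Scenario}
Let $n\le m$, so that $\A^\top$ is injective. As in the proof in~\cite{LWY}, let the rows of $\At$ form a basis of $\ker\A$. Thus
\[
\A\At^\top=0\,,\qquad\text{and we set}\quad \A^\ex u=(\A u,\At u)=(y,\tilde y)\,.
\]

\subsubsection{Deterministic Case}
Along~\eqref{eq:GD}, the vector $\At u$ is constant because $\At\A^\top=0$. At equilibrium $\A^\top\xi=0$, so $\xi=0$ and $\A u=y^*$.

\subsubsection{Stochastic Case}
The same two steps prove the main theorem.

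\begin{theorem}[{\cite[Thm.~4.2]{LWY}}]\label{thm:under}
Let $D$ be the KL divergence, and let $\rho_u^\infty$ be an equilibrium of~\eqref{eq:GF} reached from $\rho_u^0$. Then the $y$-marginal and the $\tilde y$-marginal of $\A^\ex_\sharp\rho_u^\infty$ are, respectively,
\[
\A_\sharp\rho_u^\infty=\rho_y^*\qquad\text{and}\qquad\At_\sharp\rho_u^\infty=\At_\sharp\rho_u^0\,.
\]
\end{theorem}

When $\A$ is invertible, the first identity determines $\rho_u^\infty$.

\begin{corollary}
If $n=m$, then $\rho_u^\infty=\A^{-1}_\sharp\rho_y^*$ for every initial guess.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:under}]
For $k\in\R^{m-n}$, the function $\varphi(u)=e^{ik\cdot\At u}$ has $\A\nabla\varphi=i\varphi\,\A\At^\top k=0$. By~\eqref{eq:weak}, $\int\varphi\,\rd\rho_u^t=\int\varphi\,\rd\rho_u^0$ for every $t$, and by weak convergence also for $t=\infty$. So $\At_\sharp\rho_u^\infty$ and $\At_\sharp\rho_u^0$ have the same characteristic function, and they are equal.

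Write $\rho_y^\infty=r\rho_y^*$. Since $\A^\top$ is injective and $\rho_y^*>0$ in $\Omega$, condition~\eqref{eq:equil} says that $r\xi=0$ a.e.\ in $\Omega$. By~\eqref{eq:ratio}, $\nabla r=0$ in the connected open set $\Omega$, so $r$ is constant. Both measures have mass one, so $r=1$.
\end{proof}

\begin{remark}[Other discrepancies]\label{rem:other}
The first paragraph does not involve $D$. The second needs only that $\xi=0$ forces $\rho_y=\rho_y^*$. This covers the displacement convex discrepancies mentioned in~\cite[Remark~1]{LWY}. Indeed, the first-order form of displacement convexity~\cite[Sec.~10.1.1]{AGS} is
\[
D(\rho_y^*,\rho_y^*)\ge D(\rho_y,\rho_y^*)+\E\big[\xi(X)\cdot(Y-X)\big]
\]
for an optimal coupling $(X,Y)$ of $\rho_y$ and $\rho_y^*$. If $\xi=0$, then $D(\rho_y,\rho_y^*)\le0$, and so $\rho_y=\rho_y^*$. The case of $W_2$ is in Remark~\ref{rem:W2}.
\end{remark}

\subsection{Over-Determined Scenario}
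Let $n>m$, and let $V$ be the column space of $\A$. Set $\A^\dagger=(\A^\top\A)^{-1}\A^\top$, so that $\Pm=\A\A^\dagger$ is the orthogonal projection onto $V$. The matrix $\A^\top$ vanishes on $V^\perp$ and is injective on $V$. In particular, the flow involves only derivatives along $V$, and from now on $\xi\in V$ denotes the gradient along $V$.

\subsubsection{Deterministic Case}
For $x\in V$ we have $|x-y^*|^2=|x-\Pm y^*|^2+|y^*-\Pm y^*|^2$, and the gradient of $\frac12|x-y^*|^2$ along $V$ is $x-\Pm y^*$. Minimality and equilibrium therefore both mean $\A u=\Pm y^*$, that is, $u=\A^\dagger y^*$.

\subsubsection{Stochastic Case}
The measure $\rho_y$ now lives on $V$, a Lebesgue null set of $\R^n$. The KL divergence is therefore taken between densities on $V$, with reference density $\rho_y^*|_V$. This is implicit in~\cite{LWY} and explicit in~\cite{LOWY1}. Thus $\rho_y=r\,\rho_y^*|_V$, and~\eqref{eq:ratio} holds with $\Omega=V$.

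\begin{theorem}[{\cite[Thm.~4.6]{LWY}}]\label{thm:over}
Let $D$ be the KL divergence, and let $\rho_y^*(y)=e^{f_1(\Pm y)}e^{f_2(y-\Pm y)}$. Then every equilibrium satisfies $\rho_y^\infty=\Pm_\sharp\rho_y^*\propto e^{f_1}$.
\end{theorem}

\begin{proof}
Since $\A^\top$ is injective on $V$, we again have $\nabla r=r\xi=0$. Hence $\rho_y^\infty\propto\rho_y^*|_V=e^{f_2(0)}e^{f_1}$. By Fubini's theorem, the probability measure $\Pm_\sharp\rho_y^*$ is also proportional to $e^{f_1}$.
\end{proof}

\subsection{Taking $W_2$ as the Data Discrepancy}
We use one standard fact~\cite[Thm.~1.7]{San}: for probability measures $\rho_y,\rho_y^*$ on $\R^n$, the infimum
\[
W_2^2(\rho_y,\rho_y^*)=\inf\big\{\E|X-Y|^2:\ X\sim\rho_y\,,\ Y\sim\rho_y^*\big\}\in[0,\infty]
\]
is attained. The flow for this discrepancy~\cite[Eq.~(3.12)]{LWY} is~\eqref{eq:GF} with $\xi=\nabla\phi$, where $(\phi,\psi)$ is a pair of Kantorovich potentials. These are functions with values in $[-\infty,\infty)$, integrable for $\rho_y$ and $\rho_y^*$ respectively, such that
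\begin{equation}\label{eq:dual}
\phi(x)+\psi(y)\le\tfrac12|x-y|^2\ \text{ on }V\times\R^n\,,\qquad\int\phi\,\rd\rho_y+\int\psi\,\rd\rho_y^*=\tfrac12W_2^2(\rho_y,\rho_y^*)\,.
\end{equation}
The velocity is defined when $\phi$ is differentiable along $V$ at $\rho_y$-almost every point.

The next theorem contains~\cite[Thm.~4.7]{LWY}, in which $\rho_y^*$ is assumed to have a density supported on the closure of a bounded connected open set.

\begin{theorem}\label{thm:W2}
Let $\A$ have full column rank, and let $\rho_y^*$ have finite second moment. Then $\A^\dagger_\sharp\rho_y^*$ is
\begin{itemize}
\item the unique minimizer of $W_2(\A_\sharp\rho_u,\rho_y^*)$ among probability measures $\rho_u$ on $\R^m$;
\item the unique equilibrium of the corresponding gradient flow.
\end{itemize}
\end{theorem}

\begin{proof}
Given $\rho_u$, let $(X,Y)$ be an optimal coupling of $\A_\sharp\rho_u$ and $\rho_y^*$. If $X=\Pm Y$ almost surely, then $\rho_u$ is the law of $\A^\dagger X=\A^\dagger Y$, which is $\A^\dagger_\sharp\rho_y^*$.

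Since $X\in V$,
\begin{equation}\label{eq:pyth}
W_2^2(\A_\sharp\rho_u,\rho_y^*)=\E|X-\Pm Y|^2+\E|Y-\Pm Y|^2\,.
\end{equation}
The last term is finite and independent of $\rho_u$, and it is the cost of the coupling $(\Pm Y,Y)$. It is therefore the minimum value, $\A^\dagger_\sharp\rho_y^*$ attains it, and every minimizer has $X=\Pm Y$.

Now let $\rho_u$ be an equilibrium. At $(X,Y)$, the two sides of the inequality in~\eqref{eq:dual} have the same finite expectation, so they agree almost surely. Thus $X$ minimizes $x\mapsto\frac12|x-Y|^2-\phi(x)$ over $V$, and differentiation gives
\begin{equation}\label{eq:residual}
\xi(X)=X-\Pm Y\qquad\text{almost surely}\,.
\end{equation}
Since $\A^\top$ is injective on $V$, condition~\eqref{eq:equil} gives $X=\Pm Y$. Conversely, for $\rho_u=\A^\dagger_\sharp\rho_y^*$ the pair $\phi=0$, $\psi(y)=\frac12|y-\Pm y|^2$ satisfies~\eqref{eq:dual}, so this measure is an equilibrium.
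\end{proof}

\begin{remark}\label{rem:W2}
The derivation of~\eqref{eq:residual} applies whenever the velocity is defined, so $\xi$ does not depend on the choice of potentials. For $n\le m$ it applies with $V=\R^n$ and $\Pm=\mathsf{I}$, and $\xi=0$ gives $X=Y$. By Remark~\ref{rem:other}, Theorem~\ref{thm:under} therefore holds for $W_2$ as well, for any $\rho_y^*$ with finite second moment.
\end{remark}

\section{Examples}\label{sec:examples}
The statement of~\cite[Thm.~4.2]{LWY} does not mention three conventions used above: $\Omega$ is connected, $r$ is weakly differentiable throughout $\Omega$, and $\A\At^\top=0$. The conclusion fails if any one of them is simply dropped.

\subsection{Disconnected Data}
Let $m=n=1$ and $\A=1$. Let $b_1,b_2$ be smooth probability densities with disjoint compact supports, and set $\rho_y^*=\frac12b_1+\frac12b_2$ and $\rho_u^0=\frac13b_1+\frac23b_2$. The ratio $r$ is locally constant on $\Omega$. So $\rho_u^0$ is an equilibrium, although it differs from the data.

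\subsection{A Ratio with a Jump}
Let $\A=1$ and $\rho_y^*=\mathcal N(0,1)$, and let $r=2$ for $y>0$ and $r=0$ otherwise. The pointwise derivative of $\log r$ vanishes $\rho_y$-almost everywhere, yet $\rho_y\neq\rho_y^*$. This state is not stationary: the flux $\rho_y^*\nabla r$ is a nonzero multiple of $\delta_0$. Condition~\eqref{eq:ratio} excludes it.

\subsection{A Non-Orthogonal Completion}
Let $\A=[1,0]$, $\At=[1,1]$ and $\rho_y^*=\mathcal N(0,1)$. For $a\in\R$, the curve $\rho_u^t=\mathcal N\big((ae^{-t},-a),\mathsf I\big)$ solves the KL flow, with $\xi_t\equiv ae^{-t}$. Its $\tilde y$-marginal starts at $\mathcal N(0,2)$ for every $a$ and ends at $\mathcal N(-a,2)$. The initial $\tilde y$-marginal therefore does not determine the final one, even though $\A^\ex$ is invertible.

\section{Conclusion and Discussions}\label{sec:conclude}
The three equilibrium theorems of~\cite{LWY} follow from the deterministic arguments once $\xi$ is read as a residual. For the KL divergence this reading is $r\xi=\nabla r$, and for $W_2$ it is $\xi(X)=X-\Pm Y$.

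Like the original theorem, Theorem~\ref{thm:under} describes an equilibrium that the flow is assumed to reach, and it fixes two marginals rather than the joint law of $(y,\tilde y)$. Convergence of the flow, and the dependence that it creates between $y$ and $\tilde y$, are separate questions.

\end{document}
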